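# The Sample Complexity of Partially-Rotated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression $\mathbf y=X\beta+\mathbf w$ when the design $X\in\mathbb R^{n\times d}$ has $p$ arbitrary columns, which carry the $k$-sparse secret, and $m=d-p$ further arbitrary columns, which undergo a common random rotation. Let $\gamma$ be the restricted eigenvalue (RE) constant of the first block. Buhai (2025) showed that the whole design has RE constant at least $0.9\gamma$ once $n\gtrsim k\log d/\gamma$.

We find the optimal condition. With $\ell=\min\{n,\log(e+p/n)\}$, it is
$$n\ \gtrsim\ k\sqrt{\ell/\gamma}+\frac k\gamma\log\Big(1+\sqrt{\gamma m\ell/k}\Big).$$
Below this threshold, for $k\ge2$ and $p\ge2n$, the RE constant can drop to zero. For $m=O(k)$, the factor $\log d/\gamma$ is thus replaced by its square root. Moreover, $n\gtrsim k(k+\log m)/\gamma$ suffices however large $p$ is. We also treat all supports simultaneously, and determine the worst-case loss in the RE constant for each individual rotated block. For Buhai's more general class of partially-rotated matrices, we prove the optimal condition $n\gtrsim k\log(e+d/n)/\gamma$.

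The key step is deterministic: the RE condition on a set of size $k$ is always witnessed by a family of dual certificates of Gaussian width $O(\sqrt k)$.

## 1 Introduction

In sparse linear regression one observes a design $X\in\mathbb R^{n\times d}$ and responses
$$\mathbf y=X\beta+\mathbf w,$$
where $\mathbf w$ is noise, and tries to recover the $k$-sparse secret $\beta$. The guarantees available in polynomial time depend on how well the design is conditioned.

**Lasso.** The constrained Lasso [Tib96] minimizes $\|\mathbf y-X\hat\beta\|_2$ subject to $\|\hat\beta\|_1\le\|\beta\|_1$. Its standard error bounds are governed by the RE constant of $X$ on the support of $\beta$ [vdGB09]. Buhai [Buh25] discovered that this constant survives the addition of arbitrarily correlated columns, provided that they are randomly rotated and that there are enough samples. We determine how many samples are needed.

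**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the Euclidean unit ball, and $P_E$ for the orthogonal projection onto $E$. For a matrix $A$, let $A_T$ consist of the columns indexed by $T$, and let $\operatorname{hull}(A)=\{Az:\|z\|_1\le1\}$. The Gaussian width of a set $Y$ is $\mathsf w(Y)=\mathbb E\sup_{y\in Y}\langle\mathbf g,y\rangle$, with $\mathbf g$ standard Gaussian. The positive constants $C,c$ may change from line to line. They depend at most on the parameter $L$ of Definition 1.3.

### 1.1 Main result: the optimal sample size

We take the first two definitions from [Buh25].

**Definition 1.1 (RE constant).** For nonempty $T\subseteq[d]$, let $\mathbb C(T)=\{z:\|z_{T^c}\|_1\le\|z_T\|_1\}$ and
$$\gamma_T(X)=\min_{0\ne z\in\mathbb C(T)}\frac{\|Xz\|^2}{n\|z_T\|^2}.$$

**Definition 1.2 (Partially-rotated matrix).** We call $\mathbf X$ *$(\varepsilon,\delta)$-partially-rotated* with respect to $S$ if each fixed pair $\alpha,\beta$ satisfies
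$$\mathbb P\big(|\langle\mathbf X_S\alpha,\mathbf X_{S^c}\beta\rangle|>\varepsilon\|\mathbf X_S\alpha\|\,\|\mathbf X_{S^c}\beta\|\big)\le e^{-\delta n}.$$

Theorem 1.5 of [Buh25] concerns $(0.01,\Omega(1))$-partially-rotated matrices with columns of norm $\sqrt n$. It says that with probability $1-e^{-\Omega(n)}$, for all $T\subseteq S$,
$$n\ge C\,\frac{|T|\log d}{\gamma_T(\mathbf X_S)}\quad\Longrightarrow\quad\gamma_T(\mathbf X)\ge0.9\,\gamma_T(\mathbf X_S).\tag{1}$$
Both constructions of such matrices in [Buh25] have the following form.

**Definition 1.3 (Rotated design).** A *rotated design* is a matrix $\mathbf X=\sqrt n\,[A,\mathbf RB]$, where $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{n\times m}$ are fixed and have unit columns, and $\mathbf R\in\mathbb R^{n\times n}$ satisfies
$$\mathbb P(|\langle u,\mathbf Ry\rangle|>\lambda)\le2e^{-n\lambda^2/L},\qquad\mathbb P(\|\mathbf Ry\|<1/2)\le2e^{-n/L}$$
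for some $L\ge1$, all unit vectors $u,y$ and all $\lambda\ge0$. We set $S=[p]$.

A Haar orthogonal matrix qualifies with $L=2$. A matrix with independent, centered, sub-Gaussian entries, scaled to have variance $1/n$, also qualifies; see the proof of Lemma 1.4 in [Buh25].

For a set $T\subseteq S$ with $\gamma_T(\mathbf X_S)>0$, we write throughout
$$k=|T|,\qquad\gamma=\gamma_T(\mathbf X_S)\le1,\qquad s=k/\gamma,\qquad\ell=\min\{n,\log(e+p/n)\},$$
and
$$n_*(h)=h+\sqrt{sh\ell}+s\log\big(1+\sqrt{m\ell/s}\big).$$

**Theorem 1.4 (Main result).** *Let $\mathbf X$ be a rotated design.*

*(a) Fix $T\subseteq S$ and $h\ge k$. If $n\ge Cn_*(h)$, then $\gamma_T(\mathbf X)\ge0.9\,\gamma_T(\mathbf X_S)$ with probability at least $1-e^{-3h}$.*

*(b) With probability at least $1-1/p$, this inequality holds simultaneously for all $T\subseteq S$ with $n\ge Cn_*(k\log(ep/k))$.*

The last term of $n_*$ is at most $\sqrt{sm\ell}$, and also at most $s\log m+\sqrt{s\ell}$. This gives the following sufficient sample sizes, up to constants.

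| Setting | [Buh25] | Theorem 1.4 |
|---|---|---|
| one support, $m=O(k)$ | $k\log d/\gamma$ | $k\sqrt{\log d/\gamma}$ |
| all supports, $m=O(k)$ | $k\log d/\gamma$ | $k\log d/\sqrt\gamma$ |
| one support, any $m$ | $k\log d/\gamma$ | $k\sqrt{\log d/\gamma}+k\log m/\gamma$ |
| one support, $p$ unbounded | none | $k(k+\log m)/\gamma$ |

Both parts of the theorem have matching lower bounds.

**Theorem 1.5 (Optimality).** *Let $\mathbf R$ be Haar, $2\le k<n$, $p\ge2n$, $m\ge1$ and $\gamma\in(0,1]$.*

*(a) If $n\le cn_*(k)$, there are $A,B$ and a set $T$ of size $k$ such that $\gamma_T(\mathbf X_S)=\gamma$, while $\gamma_T(\mathbf X)=0$ with probability at least $0.9$.*

*(b) Let $h=k\log(ep/k)$. If $Ch\le n\le cn_*(h)$, there are $A,B$ such that, with probability at least $0.9$, some $T\subseteq S$ of size at most $k$ has $\gamma_T(\mathbf X_S)\ge\gamma$ and $\gamma_T(\mathbf X)=0$.*

For the Lasso, Theorem 1.4 extends the range of stable recovery. The short proof is in Appendix B.

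**Corollary 1.6 (Main result for Lasso).** *On the event of Theorem 1.4, every secret $\beta$ supported on $T$ satisfies $\|\hat\beta_{\rm Lasso}-\beta\|_1\le5\sqrt{k/(\gamma n)}\,\|\mathbf w\|$. In particular, recovery without noise is exact.*

Under exactly the hypotheses of (1), we obtain a smaller improvement, and show that it is the best possible.

**Theorem 1.7 (General partially-rotated matrices).**

*(a) Let $\varepsilon\in[0,1)$ and $\delta>0$. Let $\mathbf X$ be $(\varepsilon,\delta)$-partially-rotated with respect to $S$, with columns of norm at most $\sqrt n$. With probability at least $1-e^{-\delta n/2}$, all $T\subseteq S$ satisfy*
$$\gamma_T(\mathbf X)\ge(1-\varepsilon^2)\,\gamma_T(\mathbf X_S)-\frac{192\,|T|}{\delta n}\log\Big(e+\frac{2d}{\delta n}\Big).$$

*(b) Let $2\le k<n\le p$, $\gamma\in(0,1]$ and $C\le n\le ck\ell/\gamma$. There are a $(0.01,c)$-partially-rotated matrix with $|S|=p$, $|S^c|=1$ and columns of norm $\sqrt n$, and a set $T$ of size $k$, for which always $\gamma_T(\mathbf X_S)=\gamma$ and $\gamma_T(\mathbf X)=0$.*

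Thus $\log d$ in (1) can be replaced by $\log(e+d/n)$, and any $\varepsilon<1$ preserves a constant fraction of the RE constant. Part (b) explains why Theorem 1.4 needs Definition 1.3.

### 1.2 Our framework: certificate sets

We replace the RE inequality by a small family of linear inequalities.

**Definition 1.8 (Certificate set).** A convex, symmetric set $U\subseteq\mathbb B$ in the column span of $A$ is a *certificate set* for $T$ if for every $\alpha\in\mathbb C(T)\subseteq\mathbb R^p$ some $u\in U$ satisfies $\langle u,A\alpha\rangle\ge\sqrt\gamma\,\|\alpha_T\|$.

**Proposition 1.9 (RE implies a narrow certificate set).** *Every $A$ and $T$ admit a certificate set with $\mathsf w(U)\le C\sqrt k$.*

The bound involves none of $n$, $p$ and $\gamma$. To measure the rotated block, let
$$K=\sqrt s\,\operatorname{hull}(B),\qquad W(r)=\mathsf w(K\cap r\mathbb B),\qquad t=\sqrt{s\ell/n}.$$
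The function $W$ is concave and $W(r)\le r\sqrt n$. Hence $W(r)=\sqrt n\,r^2$ has a unique positive solution $r_*\le1$, and
$$W(r)\le\sqrt n\,r_*\,r\qquad\text{for }r\ge r_*.\tag{2}$$

**Lemma 1.10 (Long rotated vectors cannot be cancelled).** *Let $U$ be as in Proposition 1.9 and suppose $r_*\le c$. With probability at least $1-6e^{-cn}$, we have $\|x+\mathbf Ry\|\ge\|y\|/8$ for all $x\in2\sqrt s\operatorname{hull}(A)+U$ and all $y\in K$ with $\|y\|\ge C\max\{r_*,t,\sqrt{k/n}\}$. If $p\le cn$, then $t$ may be replaced by $0$.*

Together, these statements identify the loss that a given block $B$ can cause. Define
$$\Delta(h)=r_*^2+\frac hn+\frac{W(t)+t\sqrt h}{\sqrt n}.$$

**Theorem 1.11 (Order of the loss).**

*(a) For every rotated design, every $T\subseteq S$ and every $h\ge k$, with probability at least $1-e^{-3h}$,*
$$\gamma_T(\mathbf X)\ge(1-C\Delta(h))\,\gamma.$$

*(b) Let $2\le k<n\le p$ and $\gamma\in(0,1]$. There are $A$ and a set $T$ of size $k$ with $\gamma_T(\mathbf X_S)=\gamma$ such that, for every $B$ and Haar $\mathbf R$, with probability at least $0.9$,*
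$$\gamma_T(\mathbf X)\le(1-c\Delta(k))_+\,\gamma.$$

*(c) For $k\le p\le cn$, both statements hold with $t$ replaced by $0$.*

### 1.3 Discussion: scope of the improvement

The gain over (1) is a power of $\log d/\gamma$ when there are few rotated columns. Theorem 1.11 gives the same gain for many columns of low rank, because $W(r)\le r\sqrt{\operatorname{rank}B}$. If instead $m/s$ is a fixed power of $d$, our lower bound shows that (1) already has the right order. We do not improve the prediction rate $\sigma^2k\log d/(\gamma n)$ of [Buh25], which is trivial in the new range of $n$. There the benefit is parameter recovery.

We do not use the restricted normalized orthogonality (RNO) property of [Buh25]. In the full generality of Definition 1.2, partial rotation does not imply RNO (Appendix D). Theorem 1.7(a) supplies a proof of (1) that avoids this step.

### 1.4 Related work

The closest work is [Buh25], and we know of no subsequent improvement of (1). Random rotations also model incoherence in convex demixing [MT14, ALMT14]. Those results give phase transitions in terms of statistical dimensions of cones, whereas we ask what follows from an RE constant alone. Chrétien [Chr12] appends independent random columns to a fixed design in order to obtain prediction bounds. Thompson and Dalalyan [TD18] prove RE bounds for a Gaussian design joined with an identity block. In both papers, one block has a specific random distribution.

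Several of our tools are known. Section 3 uses Maurey's empirical method [Pis81], as does [Buh25], and adapts Oliveira's transfer principle [Oli16, Lemma 5.1]. Dual certificates for $\ell_1$ minimization go back at least to Fuchs [Fuc04]. The Hölder continuity of projections onto a varying convex set is classical; see [Pen05]. We also use Bellec's bound on local widths [Bel19] and a polytope construction as in Kochol [Koc94].

### 1.5 Organization

Section 2 sketches the argument. Section 3 develops sparsification and proves Theorem 1.7(a). Sections 4 and 5 prove Proposition 1.9 and Lemma 1.10. Section 6 proves Theorems 1.11 and 1.7(b), and Section 7 deduces Theorems 1.4 and 1.5(a). The construction for Theorem 1.5(b) is in Appendix C.

## 2 Techniques

Consider a single rotated column $\mathbf v$. After rescaling, we must show that $\|x+\lambda\mathbf v\|^2\ge0.9$ whenever $|\lambda|\le\sqrt s$ and $x=A\alpha/\sqrt\gamma$, where $\alpha\in\mathbb C(T)$ and $\|\alpha_T\|=1$. We know that $\|x\|\ge1$.

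**Attempt via angles.** One could try to show that $\mathbf v$ is almost orthogonal to every such $x$. A net of $e^{cn}$ points approximates these vectors within $O(t)$, so this works when $t\ll1$, that is, when $n\gg s\ell$. For larger $t$ the claim is false: $x$ can be almost parallel to $\mathbf v$.

**Certificates.** Nearly parallel vectors need not be close. If $u$ certifies $x$, then $\|x+\lambda\mathbf v\|\ge1-|\lambda|\,|\langle u,\mathbf v\rangle|$. By Proposition 1.9, $|\langle u,\mathbf v\rangle|\lesssim\sqrt{k/n}$ for all certificates at once. Since $|\lambda|\le\sqrt s$, already $n\gtrsim sk$ suffices, for any $p$.

**Localization.** The net still shows that no $x$ comes close to $-\lambda\mathbf v$ when $|\lambda|\gg t$. We therefore need certificates only for $|\lambda|\lesssim t$, and the loss becomes $t\sqrt{k/n}=k\sqrt{\ell/\gamma}/n$. This loss is attained when the columns in $S\setminus T$ can cancel every vector of length $t$ that is orthogonal to the columns in $T$.

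## 3 Sparsification on a fixed grid

**Lemma 3.1.** *Let $H>0$ and $\Lambda=\log(e+d/H)$. All matrices below have $d$ columns, each of norm at most $1$.*

*(a) For each matrix $A$, the set $\operatorname{hull}(A)$ is covered by at most $e^H$ balls of radius $\min\{1,4\sqrt{\Lambda/H}\}$.*

*(b) Suppose that random matrices $\mathbf Y,\mathbf Z$ satisfy $\mathbb P(\|\mathbf Yz\|<\|\mathbf Zz\|)\le e^{-2H}$ for each fixed $z$. With probability at least $1-e^{-H}$, all $z$ satisfy*
$$\|\mathbf Yz\|^2\ge\|\mathbf Zz\|^2-\frac{24\Lambda}H\|z\|_1^2.$$

*Proof.* Let $j=\lfloor H/(8\Lambda)\rfloor$ and $\mathcal G=\{x\in\mathbb Z^d:\|x\|_1\le j\}$. For $j\ge1$, we have $|\mathcal G|\le\binom{2d+j}j\le(e+2ed/j)^j$. The last expression increases with $j$, so
$$\log|\mathcal G|\le\frac H{8\Lambda}\big(\Lambda+\log(16e\Lambda)\big)\le H.$$
Given $z$ with $\|z\|_1\le1$, consider the random vector that equals $\operatorname{sign}(z_i)e_i$ with probability $|z_i|$, and $0$ with the remaining probability. Let $\mathbf x\in\mathcal G$ be the sum of $j$ independent copies.

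(a) If $j\ge1$, then $\mathbb E\|A(\mathbf x/j-z)\|^2\le1/j\le\min\{1,16\Lambda/H\}$, so the centers $A\mathcal G/j$ suffice. If $j=0$, use the unit ball.

(b) Put $Q(z)=\|\mathbf Yz\|^2-\|\mathbf Zz\|^2$. If $j\le1$, the claim follows from $Q(z)\ge-\|z\|_1^2$. Otherwise, a union bound gives $Q\ge0$ on $\mathcal G$ with probability at least $1-e^{-H}$. On this event, for $\|z\|_1=1$,
$$0\le\mathbb E_{\mathbf x}Q(\mathbf x)=j(j-1)Q(z)+j\sum_i|z_i|Q(e_i)\le j(j-1)Q(z)+j.$$
Hence $Q(z)\ge-1/(j-1)\ge-24\Lambda/H$. ∎

*Proof of Theorem 1.7(a).* If $|\langle x,y\rangle|\le\varepsilon\|x\|\|y\|$, then $\|x+y\|^2\ge(1-\varepsilon^2)\|x\|^2$. So Lemma 3.1(b) applies with $\mathbf Y=\mathbf X/\sqrt n$, $\mathbf Z=\sqrt{(1-\varepsilon^2)/n}\,[\mathbf X_S,0]$ and $H=\delta n/2$. For $z\in\mathbb C(T)$, we have $\|z\|_1^2\le4|T|\|z_T\|^2$ and $\|\mathbf X_Sz_S\|^2\ge n\gamma_T(\mathbf X_S)\|z_T\|^2$. Substituting these gives the claim. ∎

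## 4 Proof that RE implies a narrow certificate set

*Proof of Proposition 1.9.* Let $\bar A=A/\sqrt\gamma$. The cone $\mathbb C(T)$ is the union of the $2^k$ convex cones
$$\mathbb C_\sigma=\{\alpha:\|\alpha_{T^c}\|_1\le\langle\sigma,\alpha_T\rangle\},\qquad\sigma\in\{\pm1\}^T.$$
For $q\in\mathbb R^T$, define the closed convex set
$$\mathcal U_\sigma(q)=\{u\in\mathbb R^n:\langle u,\bar A\alpha\rangle\ge\langle q,\alpha_T\rangle\text{ for all }\alpha\in\mathbb C_\sigma\}.$$
By the minimax theorem and the definition of $\gamma$,
$$\max_{\|u\|\le\|q\|}\ \min_{\alpha\in\mathbb C_\sigma\cap\mathbb B}\big(\langle u,\bar A\alpha\rangle-\langle q,\alpha_T\rangle\big)=\min_{\alpha\in\mathbb C_\sigma\cap\mathbb B}\big(\|q\|\|\bar A\alpha\|-\langle q,\alpha_T\rangle\big)\ge0.$$
Thus $\mathcal U_\sigma(q)$ is nonempty, and its shortest element $u_\sigma(q)$ has norm at most $\|q\|$. This element lies in the span of $A$, since projecting onto that span preserves the constraints.

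We now show that $u_\sigma$ is Hölder continuous on the sphere. Let $q,q'$ be unit vectors, and put $u=u_\sigma(q)$ and $u'=u_\sigma(q')$. Adding the defining inequalities gives $u'+u_\sigma(q-q')\in\mathcal U_\sigma(q)$. Since $u$ is the shortest element of this convex set,
$$\langle u,\ u'+u_\sigma(q-q')-u\rangle\ge0.$$
Therefore $\langle u,u-u'\rangle\le\|q-q'\|$. Exchanging $q$ and $q'$ and adding yields
$$\|u_\sigma(q)-u_\sigma(q')\|^2\le2\|q-q'\|.$$

Let $U_0=\{u_\sigma(q):\sigma\in\{\pm1\}^T,\ \|q\|=1\}$. It is symmetric, because $u_{-\sigma}(-q)=-u_\sigma(q)$. An $(\eta^2/2)$-net of the unit sphere of $\mathbb R^T$ gives an $\eta$-net of $U_0$ with at most $2^k(1+4/\eta^2)^k$ points. By Dudley's inequality (Fact A.1),
$$\mathsf w(U_0)\le C\sqrt k\int_0^2\sqrt{\log(2+8/\eta^2)}\,d\eta\le C\sqrt k.$$
Take $U=\operatorname{conv}U_0$, which has the same width. A nonzero $\alpha\in\mathbb C_\sigma$ is certified by $u_\sigma(\alpha_T/\|\alpha_T\|)$. ∎

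## 5 Proof that long rotated vectors cannot be cancelled

*Proof of Lemma 1.10.* Put $H=n/(64L)$, $M=2\sqrt s\operatorname{hull}(A)+U$ and $r=C_1\max\{r_*,t,\sqrt{k/n}\}$, with $C_1$ large. Both $M$ and $K$ are convex and contain $0$. By scaling $x$ and $y$ together, it suffices to treat $\|y\|=r$.

Fix $x$ and $y$, and let $u$ be a unit vector whose span contains $x$. Then $\|x+\mathbf Ry\|^2\ge\|\mathbf Ry\|^2-\langle u,\mathbf Ry\rangle^2$, so Definition 1.3 gives
$$\mathbb P(\|x+\mathbf Ry\|<r/4)\le2e^{-n/L}+2e^{-n/(16L)}\le4e^{-4H}.\tag{3}$$
Also, $\|\mathbf R\|$ is at most twice the maximum of $|\langle u,\mathbf Ry\rangle|$ over two $1/4$-nets of the sphere, each with at most $9^n$ points. Hence $\|\mathbf R\|\le C_2$ except with probability $2e^{-n}$, where $C_2$ depends only on $L$.

We use three nets, each with at most $e^H$ points.

- Lemma 3.1(a) gives a net of $2\sqrt s\operatorname{hull}(A)$ of radius $Ct\le r/32$.
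- Sudakov's inequality (Fact A.1) gives a net of $U$ of radius $C\sqrt{k/n}\le r/32$.
- Sudakov's inequality and (2) give a net of $\{y\in K:\|y\|=r\}$, contained in that set, of radius $CW(r)/\sqrt n\le Cr_*r\le r/(16C_2)$.

The sum of the first two is an $(r/16)$-net of $M$. By (3), all pairs of net points satisfy $\|x+\mathbf Ry\|\ge r/4$, except with probability $4e^{-H}$. Passing to arbitrary $x$ and $y$ costs at most $r/16+r/16$, which leaves $r/8$.

Suppose now that $p\le cn$. Points with $\|x\|>(C_2+1)r$ satisfy the claim by the triangle inequality. The rest of $M$ lies in a ball of dimension at most $p$, so it has an $(r/16)$-net of size $(1+32(C_2+1))^p\le e^{2H}$. This net does not require $r\gtrsim t$. ∎

## 6 Proof that the loss has order $\Delta$

*Proof of Theorem 1.11(a).* We may assume that $\Delta(h)$ is below a small constant, since otherwise the claim is trivial. In particular, $r_*$ and $h/n$ are small. Set
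$$\rho=\max\{r_*,t,\sqrt{h/n}\},\qquad\theta=\frac{W(\rho)/\rho+\sqrt h}{\sqrt n}.$$
By (2), $\theta\le r_*+\sqrt{h/n}\le2\rho$. If $\rho=t$, then $\theta\rho\le\Delta(h)$. Otherwise, $\theta\rho\le2\rho^2\le2\Delta(h)$. In both cases,
$$\theta^2\le2\theta\rho\le4\Delta(h).\tag{4}$$

Let $U$ be as in Proposition 1.9. Consider the process $\langle u,\mathbf Ry\rangle$ on $U\times(\rho^{-1}K\cap\mathbb B)$. Its increments are $\langle u-u',\mathbf Ry\rangle+\langle u',\mathbf R(y-y')\rangle$, so Fact A.2 applies with $\sigma=C/\sqrt n$. The index set has diameter at most $3$ and width at most $C\sqrt k+W(\rho)/\rho$, and the process vanishes at $y=0$. Its absolute value is therefore at most $C\theta$ throughout, except with probability $2e^{-h}$. Rescaling $y$ gives
$$|\langle u,\mathbf Ry\rangle|\le C\theta\max\{\rho,\|y\|\}\qquad\text{for all }u\in U,\ y\in K.\tag{5}$$

Assume (5) and the conclusion of Lemma 1.10. Take $z=(\alpha,\beta)\in\mathbb C(T)$ with $\|\alpha_T\|=1$, and put $x=A\alpha/\sqrt\gamma$ and $y=B\beta/\sqrt\gamma$. The cone condition gives $\alpha\in\mathbb C(T)$, $x\in2\sqrt s\operatorname{hull}(A)$ and $y\in K$. Choose $u\in U$ with $\langle u,x\rangle\ge1$. Then
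$$\begin{aligned}\frac{\|\mathbf Xz\|^2}{n\gamma}=\|x+\mathbf Ry\|^2&=\|x-u+\mathbf Ry\|^2+2\langle u,x+\mathbf Ry\rangle-\|u\|^2\\&\ge1-2|\langle u,\mathbf Ry\rangle|+\|x-u+\mathbf Ry\|^2.\end{aligned}$$
If $\|y\|\le C\rho$, this is at least $1-C\theta\rho$ by (5). Otherwise, Lemma 1.10 applies to $x-u$, and it is at least
$$1-C\theta\|y\|+\|y\|^2/64\ge1-C\theta^2.$$
By (4), the claim holds with probability at least $1-8e^{-h}$. Finally, replace $h$ by $6h$, and use $\Delta(6h)\le6\Delta(h)$ and $8e^{-6h}\le e^{-3h}$. ∎

The lower bounds need columns whose hull contains a large ball. We recall the construction in Appendix B.

**Lemma 6.1 (See [Koc94]).** *For $N\ge q\ge1$, there is $D\in\mathbb R^{q\times N}$ with unit columns such that $\operatorname{hull}(D)$ contains the centered ball of radius $\min\{7/8,\ c\sqrt{\log(e+N/q)/q}\}$.*

**The extremal block.** Let $2\le k<n\le p$ and $T=[k]$. Split $\mathbb R^n=E\oplus F$ orthogonally, with $E=\mathbb R^k$. Let $\Gamma=\gamma I_k+(1-\gamma)\mathbf 1\mathbf 1^\top$. Define $A=[\Gamma^{1/2},D]$, where the first $k$ columns lie in $E$ and $D$ consists of $p-k$ columns in $F$ from Lemma 6.1.

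All columns have unit norm. Since $E\perp F$ and $\lambda_{\min}(\Gamma)=\gamma$, we have $\gamma_T(\sqrt nA)=\gamma$. Since $(p-k)/(n-k)\ge p/n$, the set $\operatorname{hull}(D)$ contains the ball of radius $c\sqrt{\ell/n}$ in $F$. With $k'=2\lfloor k/2\rfloor$, let
$$V=\Big\{\frac1{\sqrt{k'}}\sum_{i\le k'/2}\sigma_i(e_{2i-1}-e_{2i}):\sigma_i=\pm1\Big\}.$$
Each $x\in V$ is a unit vector with $\Gamma^{1/2}x=\sqrt\gamma x$ and $\|x\|_\infty\le2/\sqrt k$. Moreover, $\mathsf w(V)=\sqrt{k'/\pi}$.

**Lemma 6.2.** *Let $X=\sqrt n[A,B']$, with $B'$ arbitrary. Let $v\in\sqrt s\operatorname{hull}(B')$ and $x\in V$, and suppose $\xi=\langle x,v\rangle\ge0$.*

*(a) For $0\le\lambda\le1/2$, we have $\gamma_T(X)\le\gamma(1+\lambda^2\|v\|^2)/(1+\lambda\xi)^2$.*

*(b) If $\|v\|\le t$, then $\gamma_T(X)\le\gamma(1-c\xi)_+^2$.*

*Proof.* Write $\sqrt\gamma v=B'\beta$ with $\|\beta\|_1\le\sqrt k$. For $\lambda\ge0$, let $a=x+\lambda\sqrt\gamma\,\Gamma^{-1/2}P_Ev$. Then $\langle a,x\rangle=1+\lambda\xi$, so
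$$\|a\|\ge1+\lambda\xi,\qquad\|a\|_1\ge\tfrac12\sqrt k(1+\lambda\xi).$$

(a) The vector $z=(a,0,-\lambda\beta)$ lies in $\mathbb C(T)$. Its image is $[A,B']z=\sqrt\gamma(x-\lambda P_Fv)$, and $x\perp F$.

(b) Write $\sqrt\gamma P_Fv=D\nu$ with $\|\nu\|_1\le C\sqrt\gamma\,t\sqrt{n/\ell}=C\sqrt k$. The vector $z=(a,\lambda\nu,-\lambda\beta)$ has image $\sqrt\gamma x$. It lies in $\mathbb C(T)$ whenever $\lambda\le c(1+\lambda\xi)$, and then $\gamma_T(X)\le\gamma/(1+\lambda\xi)^2$. If $c\xi<1$, take $\lambda=c/(1-c\xi)$. Otherwise, let $\lambda\to\infty$. ∎

*Proof of Theorem 1.11(b) and (c).* Use the extremal block. Fix $r\le\sqrt s$, a point $x_0\in V$ and a column $b$ of $B$, so that $rb\in K$. Apply Fact A.3 to $K\cap r\mathbb B$ in the direction $\mathbf R^\top x_0$, and to $V$ in the direction $\mathbf Rb$. Taking the better of the two resulting pairs, with probability at least $0.98$ we find $x\in V$ and $y\in K\cap r\mathbb B$ with
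$$\langle x,\mathbf Ry\rangle\ge c\,\frac{W(r)+r\sqrt k}{\sqrt n}.$$

For $r=t$, Lemma 6.2(b) with $v=\mathbf Ry$ gives
$$\gamma_T(\mathbf X)\le\Big(1-c\,\frac{W(t)+t\sqrt k}{\sqrt n}\Big)_+\gamma.$$
For $r=\max\{r_*,\sqrt{k/n}\}\le1$, we get $\xi\ge c_1r^2$ for a constant $c_1\le1/2$. Lemma 6.2(a) with $\lambda=c_1$ gives
$$\gamma_T(\mathbf X)\le\gamma/(1+c_1^2r^2)\le(1-cr^2)\gamma.$$
The smaller of the two bounds proves (b).

For (c), the proof of (a) goes through with the last sentence of Lemma 1.10. The lower bound then needs only Lemma 6.2(a), for which $D$ may consist of any unit vectors in $F$. ∎

*Proof of Theorem 1.7(b).* Use the extremal block and fix $x\in V$. Append the column $\mathbf v=0.005x+\sqrt{1-0.005^2}\,\mathbf v'$, where $\mathbf v'$ is uniform on the unit sphere of $x^\perp$. For each unit $u$ and large $n$,
$$\mathbb P(|\langle u,\mathbf v\rangle|>0.01)\le2e^{-0.005^2(n-1)/2}\le e^{-cn}.$$
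So $\sqrt n[A,\mathbf v]$ is $(0.01,c)$-partially-rotated. Apply Lemma 6.2(b) to $t\mathbf v$, for which $\xi=0.005t$. The RE constant vanishes once $t^2=s\ell/n$ exceeds a constant. ∎

## 7 Proof of main result

In this section, write $N=n/s$ and $a=m\ell/s$.

*Proof of Theorem 1.4.* Applying Fact A.4 to the $2m$ signed columns of $B$ gives
$$W(r)\le C\sqrt{s\log(1+mr^2/s)}.$$
Suppose $n\ge Jn_*(h)$ with $J\ge2$. Then $h/n+t\sqrt{h/n}\le1/J$ and $N\ge J\log(1+\sqrt a)$. Since $r_*\le1$ and $\ell\ge1$,
$$r_*^4\le\frac{W(1)^2}n\le C\,\frac{\log(1+a)}N\le\frac CJ,\qquad\frac{W(t)^2}n\le C\,\frac{\log(1+a/N)}N.$$
If $a\ge1$, then $N\ge1$, and the last expression is at most $C/J$. If $a<1$, then $N\ge J\sqrt a/2$, and it is at most $Ca/N^2\le C/J^2$. Hence $\Delta(h)\le C/\sqrt J$. Part (a) follows from Theorem 1.11(a) with $J$ large.

For (b), let $h_k=k\log(ep/k)$, so that $h_k\ge\max\{k,\log(ep)\}$. There are at most $e^{h_k}$ sets of size $k$. By (a), the total failure probability is at most $\sum_ke^{-2h_k}\le\sum_ke^{-k}/(ep)\le1/p$. ∎

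*Proof of Theorem 1.5(a).* Use the extremal block, and let $J$ be a large constant. Since $k\le\sqrt{sk\ell}$, the hypothesis implies that either $\sqrt{sk\ell}\ge Jn$ or $\log(1+\sqrt a)\ge JN$. In the first case, $\Delta(k)\ge J$ for every $B$, and Theorem 1.11(b) applies.

In the second case, $N\le\sqrt a$. Hence $u=m\ell/n=a/N\ge\sqrt a$ satisfies
$$s\log(1+u)\ge Jn.\tag{6}$$
The number $(n/\ell)\log(1+u)$ lies in $[\log2,m]$. Its ceiling $q$ therefore satisfies $q\le m$ and $q\le3(n/\ell)\log(1+u)$.

Suppose $q\le n$. Take $B$ from Lemma 6.1 in a $q$-dimensional subspace. From $m/q\ge u/(3\log(1+u))$, we get $\log(e+m/q)\ge c\log(1+u)\ge cq\ell/n$. Thus $K$ contains a $q$-dimensional ball of radius $ct$. By (6), $W(t)\ge ct\sqrt q\ge c\sqrt{Jn}$, and Theorem 1.11(b) applies again.

Suppose $q>n$. Then $\log(1+u)>\ell$, so $m>n$ and
$$\log(1+m/n)\ge\log(1+u)-\log\ell\ge\tfrac12\log(1+u).$$
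Take $B$ from Lemma 6.1 in all of $\mathbb R^n$. By (6), $\operatorname{hull}(\mathbf RB)$ contains a ball of radius $\min\{7/8,c\sqrt{J/s}\}\ge\sqrt{\gamma/k'}$. For $x\in V$, we can therefore write $A_Tx=\sqrt\gamma x=\mathbf RB\beta$ with $\|\beta\|_1\le\sqrt{k'}=\|x\|_1$. Then $(x,0,-\beta)$ is a null vector in $\mathbb C(T)$. ∎

## References

- [ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- [Bel19] P. C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*, 2019. arXiv:1705.10696.
- [Buh25] R.-D. Buhai. Lasso and partially-rotated designs. arXiv:2505.11093, 2025.
- [Chr12] S. Chrétien. On prediction with the LASSO when the design is not incoherent. arXiv:1203.5223, 2012.
- [Fuc04] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 2004.
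- [Koc94] M. Kochol. Constructive approximation of a ball by polytopes. *Math. Slovaca* 44:99–105, 1994.
- [MT14] M. B. McCoy and J. A. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.*, 2014.
- [Oli16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016. Numbering as in arXiv:1312.2903.
- [Pen05] J.-P. Penot. Continuity properties of projection operators. *J. Inequal. Appl.*, 509–521, 2005.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- [TD18] P. Thompson and A. S. Dalalyan. Restricted eigenvalue property for corrupted Gaussian designs. arXiv:1805.08020, 2018.
- [Tib96] R. Tibshirani. Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 1996.
- [vdGB09] S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 2009.
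- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Concentration bounds

**Fact A.1 (Dudley and Sudakov; see Sections 8.1 and 7.4 of [Ver18]).** *Let $Y$ be bounded, and let $\mathcal N(Y,\eta)$ be the least size of an $\eta$-net of $Y$ contained in $Y$. For every $\eta>0$,*
$$c\,\eta\sqrt{\log\mathcal N(Y,\eta)}\le\mathsf w(Y)\le C\int_0^{\operatorname{diam}Y}\sqrt{\log\mathcal N(Y,\eta')}\,d\eta'.$$

**Fact A.2 (Talagrand; see Theorems 8.5.5 and 8.6.1 of [Ver18]).** *Let $(\mathbf Z_y)$ be a continuous process on a bounded Euclidean set $Y$. Suppose $\mathbb P(|\mathbf Z_y-\mathbf Z_{y'}|>\lambda\|y-y'\|)\le2e^{-\lambda^2/\sigma^2}$ for all $y,y'\in Y$ and $\lambda\ge0$. Then, with probability at least $1-2e^{-h}$,*
$$\sup_{y,y'\in Y}|\mathbf Z_y-\mathbf Z_{y'}|\le C\sigma\big(\mathsf w(Y)+\sqrt h\operatorname{diam}Y\big).$$

**Fact A.3.** *Let $Y\subset\mathbb R^n$ be compact and symmetric, and let $\mathbf v$ be uniform on the sphere. Then $\max_{y\in Y}\langle\mathbf v,y\rangle\ge c\,\mathsf w(Y)/\sqrt n$ with probability at least $0.99$.*

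*Proof.* Write $\mathbf v=\mathbf g/\|\mathbf g\|$. By Markov's inequality, $\|\mathbf g\|\le20\sqrt n$ except with probability $1/400$. Let $y_0$ be a longest vector of $Y$. If $\mathsf w(Y)\ge10\|y_0\|$, Gaussian concentration gives $\max_y\langle\mathbf g,y\rangle\ge\mathsf w(Y)/2$ except with probability $e^{-12}$. Otherwise, the maximum is at least $|\langle\mathbf g,y_0\rangle|\ge\mathsf w(Y)/2000$ except with probability $1/200$. ∎

**Fact A.4 (Proposition 1 of [Bel19]).** *If $Y$ is the convex hull of $M\ge2$ points of $\mathbb B$, then for all $r>0$,*
$$\mathsf w(Y\cap r\mathbb B)\le\min\Big\{4\sqrt{\max\{1,\log(4eMr^2)\}},\ r\sqrt M\Big\}.$$

## B Deferred proofs

*Proof of Lemma 6.1.* Let $b=\max\{1,\lfloor\log_5(N/q)\rfloor\}$, so that $b\ge c\log(e+N/q)$. Split the coordinates into $\lceil q/b\rceil$ groups of size at most $b$. For each group, take a $1/2$-net of its unit sphere with at most $5^b$ points, or a single unit vector if $b=1$. This uses at most $N$ columns, and we pad with repetitions.

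Within a group, each unit vector has inner product at least $7/8$ with some signed column. The hull therefore contains that group's ball of radius $7/8$. By Cauchy–Schwarz, it contains the ball of radius $\frac78\lceil q/b\rceil^{-1/2}$ in $\mathbb R^q$. ∎

*Proof of Corollary 1.6.* Let $z=\hat\beta_{\rm Lasso}-\beta$. Feasibility gives $z\in\mathbb C(T)$, and optimality gives $\|\mathbf Xz\|\le2\|\mathbf w\|$. Hence $\|z\|_1\le2\sqrt k\|z_T\|\le4\sqrt{k/(0.9\gamma n)}\,\|\mathbf w\|$. ∎

## C Counterexample for all supports simultaneously

We build a block with many good supports, so that one of them lines up with a rotated column.

*Proof of Theorem 1.5(b).* Since $n\ge h$, and by part (a), we may assume $n\le c'\sqrt{sh\ell}$ for an arbitrarily small constant $c'$. Put
$$\mu=\sqrt{\ell/n},\qquad\tau=c_0\mu\sqrt k,\qquad\kappa=C_0\sqrt\gamma,\qquad\omega=\sqrt{1-\kappa^2-\tau^2}.$$
We choose $c_0$ small, then $C_0$ large, and the constants of the theorem last.

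We have $k\log(e+p/n)\le h\le n/C$. Thus $\ell=\log(e+p/n)$, and $\mu\sqrt k$ is as small as we like. The assumption on $n$ reads $\sqrt\gamma\le c'\mu\sqrt{kh/n}$. We may therefore assume
$$\kappa\le c_0\mu\sqrt{kh/n}\le\mu\sqrt k,\qquad\omega\ge1/2.\tag{7}$$

**Construction.** Let $q=\lfloor k/2\rfloor$ and $b=\lfloor\log_{21}(p/(2k))\rfloor$. As $p/k$ is large, $ch\le qb\le h$. Take orthogonal $b$-dimensional subspaces $E_1,\dots,E_q$, with sum $E$, and let $F=E^\perp$.

In each $E_j$, choose a maximal set $\mathcal N_j$ of unit vectors with $\|f\pm f'\|\ge1/10$ for distinct $f,f'$. Then $|\mathcal N_j|\le21^b$ and $|\langle f,f'\rangle|\le199/200$.

Choose orthogonal subspaces $F_1,F_2\subset F$ of dimension $n'=\lceil n/4\rceil$, each with an orthonormal basis. For every $f\in\bigcup_j\mathcal N_j$, draw $g_f\in F_1$ and $g'_f\in F_2$, all with independent uniform coordinates $\pm1/\sqrt{n'}$. Collect these vectors in matrices $G$ and $G'$. For each $f$, the block $A$ has the two unit columns
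$$\omega g'_f\pm(\kappa f+\tau g_f).$$
This uses at most $p/2$ columns. The remaining columns form a matrix $D$ from Lemma 6.1, whose hull contains the ball of radius $c\mu$ in $F$.

For a coefficient vector $z=((z_f^\pm)_f,\nu)$, put $\zeta_f=z_f^+-z_f^-$ and $\zeta'_f=z_f^++z_f^-$. Then
$$Az=\kappa\sum_f\zeta_ff+\tau G\zeta+\omega G'\zeta'+D\nu.$$

**Many supports are good.** Fix $\zeta$ and $\nu$. By the Paley–Zygmund inequality and symmetry, each coordinate of $G\zeta+P_{F_1}D\nu$ has magnitude at least $\|\zeta\|/(2\sqrt{n'})$ with probability at least $3/32$. The coordinates are independent. By Hoeffding's inequality, the norm is at least $\|\zeta\|/9$ except with probability $e^{-cn}$. The same holds for $G'$ and $F_2$.

Apply Lemma 3.1(b) in both subspaces, with $H$ a small multiple of $n$, and evaluate at $(\tau\zeta,\nu)$ and $(\omega\zeta',\nu)$. With probability at least $0.99$, all $z$ satisfy
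$$\tau\|\zeta\|+\|\zeta'\|\le C\big(\|Az\|+\mu\|z\|_1\big).\tag{8}$$

Assume (8). Choose any $f_j\in\mathcal N_j$ for $j\le q$, and let $T$ index the corresponding $2q$ columns. Let $z\in\mathbb C(T)$. Testing $Az$ against $\sum_j\operatorname{sign}(\zeta_{f_j})f_j$ gives
$$\frac{\sqrt k}\kappa\|Az\|\ge\sum_j|\zeta_{f_j}|-\frac{199}{200}\|z_{T^c}\|_1\ge\frac1{200}\|z_T\|_1-\sqrt k\|\zeta'\|.$$
Bound $\|\zeta'\|$ by (8). Since $\|z\|_1\le2\|z_T\|_1$ and $\mu\sqrt k$ is small, we obtain $\|z\|_1\le C\sqrt k\|Az\|/\kappa$. Substituting this into (8) and using (7),
$$\|z_T\|\le\|\zeta\|+\|\zeta'\|\le\frac{C\mu\sqrt k}{\tau\kappa}\|Az\|=\frac C{c_0C_0\sqrt\gamma}\|Az\|.$$
For $C_0\ge C/c_0$, every such $T$ has $\gamma_T(\mathbf X_S)\ge\gamma$.

**One support collapses.** Let $\mathbf v$ be the first column of $\mathbf RB$, which is uniform on the sphere. Put $v_j=P_{E_j}\mathbf v$ and $\Sigma=\sum_j\|v_j\|$.

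By maximality of $\mathcal N_j$, some vector $\pm\|v_j\|f_j$ with $f_j\in\mathcal N_j$ is within $\|v_j\|/10$ of $v_j$. Repeating this approximation on the residual gives $v_j=\sum_{f\in\mathcal N_j}\zeta_ff$, where the terms after the first have total $\ell_1$ mass at most $\|v_j\|/9$. Let $T$ correspond to $f_1,\dots,f_q$.

Give the paired columns the coefficients $z_f^\pm=\pm\zeta_f/2$, and give $\mathbf v$ the coefficient $-\kappa$. The resulting combination is $\tau G\zeta-\kappa P_F\mathbf v$. It lies in $F$, so we can cancel it using $D$. This produces a null vector $z$ of $\mathbf X$ with
$$\|z_T\|_1\ge\tfrac89\Sigma,\qquad\|z_{T^c}\|_1\le\tfrac19\Sigma+C\,\frac{\tau\|G\zeta\|+\kappa}\mu.\tag{9}$$

Fact A.3, applied to the product of the unit balls of the $E_j$, gives $\Sigma\ge c\sqrt{kh/n}$ with probability at least $0.99$. The vector $\zeta$ is independent of $G$, so $\mathbb E\|G\zeta\|^2=\mathbb E\|\zeta\|^2\le2h/n$. Hence $\|G\zeta\|\le C\sqrt{h/n}$ with probability at least $0.99$. By (7), the last term of (9) is then at most $Cc_0\sqrt{kh/n}\le\Sigma/2$ for small $c_0$. Thus $z\in\mathbb C(T)$ and $\gamma_T(\mathbf X)=0$.

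These two events and (8) hold together with probability at least $0.97$ over $(G,G',\mathbf v)$. Some fixed choice of $G,G'$ therefore achieves this probability over $\mathbf v$ alone. ∎

## D Counterexample for restricted normalized orthogonality

Lemma 1.11 of [Buh25] states that, for large $n$, a partially-rotated matrix is likely to have all sparse combinations of $\mathbf X_S$ nearly orthogonal to all sparse combinations of $\mathbf X_{S^c}$. Its proof applies Definition 1.2 to coefficients that depend on the Gram matrices of the two blocks. This is valid when those matrices are deterministic, but the statement can fail otherwise.

Let $\mathbf v$ be uniform on the unit circle of $\operatorname{span}(e_1,e_2)$, let $S=\{1\}$, and let
$$\mathbf X=\sqrt n\,\big[e_3,\ e_1,\ e_2,\ \sqrt{1-\eta^2}\,\mathbf v+\eta e_3\big].$$
A fixed combination of the last three columns has correlation above $0.01$ with $e_3$ only if $\sqrt{1-\eta^2}\,\mathbf v$ lies within $100\eta$ of a fixed point. This has probability at most $C\eta$. So $\mathbf X$ is $(0.01,1)$-partially-rotated for $\eta=e^{-n}/C$. Yet, for every $n\ge3$, the first column always lies in the span of the other three.
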